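# The Square-Root Cost of Data Heterogeneity in Edge-Consensus Learning and Other Average-Preserving Methods without Warm-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias-corrected methods for decentralized learning are designed to tolerate differences between the data of the nodes. Takezawa, Niwa, and Yamada proved heterogeneity-free rates for Generalized Edge-Consensus Learning (G-ECL), provided that its correction terms are initialized with global information. Edge-Consensus Learning (ECL) itself starts them at zero. We determine what this costs. Let $\zeta$ be the heterogeneity and $R$ the number of rounds, and hold the other parameters fixed. On any graph of diameter at least three, every local method whose average iterate follows the SGD recursion with non-increasing step sizes has worst-case error $\Omega(\min\{1,\sqrt\zeta/R\})$ for large $\zeta$. This holds for smooth convex problems and for the time-averaged squared gradient norm. Conversely, for positive semidefinite mixing matrices, we lower the heterogeneity term of the tuned ECL, gradient tracking, and Exact-Diffusion from the known order $\zeta^{2/3}/R$ to $\sqrt\zeta/R$. With exact gradients, a vertex-transitive such matrix of spectral gap $p$, and large $\zeta$ and $R$, the tuned rate is $\Theta(\sqrt\zeta/(p^{3/4}R))$ for the ECL and $\Theta(\sqrt\zeta/(pR))$ for the G-ECL without its penalty term.

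## 1 Introduction

Decentralized learning trains a model on a network of nodes, each of which keeps its own data and communicates only with its neighbors. Its basic method, the Gossip algorithm [3], becomes slower as the local objective functions become more different [4].

Several methods remove this bias by adding a correction to the local gradient. They include EXTRA [5], gradient tracking [6, 9], Exact-Diffusion/D² [7], and the ECL [2]. Takezawa et al. [1] rewrote the ECL as a corrected Gossip algorithm, generalized it to the G-ECL, and obtained rates in which the heterogeneity $\zeta$ does not appear.

However, their theorem initializes the correction of node $i$ to $\nabla f_i(\mathbf x^\star)$ or to $\nabla f_i(\mathbf x^{(0)})-\nabla f(\mathbf x^{(0)})$, and neither is available locally. For zero initialization, the best non-convex bounds that we know for this family contain a term of order $\zeta^{2/3}/R$ after tuning [8]. To our knowledge, it was open whether a term that grows with $\zeta$ is necessary, and if so, what its order is.

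In this work, we show that it is necessary and that its order is $\sqrt\zeta/R$. The cause is the property on which the analysis in [1] rests: the average of the nodes follows the SGD recursion. Before the corrections are learned, the nodes drift apart, and a non-quadratic objective turns this drift into a displacement of the average. The average can then return only as fast as gradient descent.

We make three contributions:

- We prove a lower bound of order $\sqrt\zeta/R$ for all local, average-preserving methods with non-increasing step sizes. It covers the zero-initialized G-ECL with any hyperparameters. For large $\zeta$, it is tight for this class on rings and tori (Theorem 2 and Corollary 1).
- We prove an upper bound of the same order in $\zeta$, for convex and non-convex stochastic problems and positive semidefinite mixing matrices (Theorem 3).
- For exact gradients and vertex-transitive such matrices, we determine the tuned rate of the ECL up to absolute constants. The result holds for all $\zeta$ in the convex case and for large $\zeta$ in the non-convex case (Theorem 4).

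**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf J=\frac1n\mathbf 1\mathbf 1^\top$. From Sec. 2 on, $\lesssim$, $\gtrsim$, and $\Theta$ hide only absolute constants.

**Table 1:** The tuned heterogeneity term, as a multiple of $LD^2/R$, for large $h=\zeta/(LD)$ and large $R$. The parameters are defined in Secs. 2 and 4, and $\delta$ is the diameter. The lower bounds in the first two rows are for the ECL and G-ECL with vertex-transitive $\mathbf W$.

| Method | Upper bound from [8] | Upper bound (this work) | Lower bound (this work) |
|---|---|---|---|
| ECL, Exact-Diffusion | $h^{2/3}p^{-2/3}$ | $h^{1/2}p^{-3/4}$ | $h^{1/2}p^{-3/4}$ |
| G-ECL with $\alpha=0$, gradient tracking | $h^{2/3}p^{-1}$ | $h^{1/2}p^{-1}$ | $h^{1/2}p^{-1}$ |
| Best average-preserving method without warm-up (ring, torus) | N/A | $h^{1/2}\delta$ | $h^{1/2}\delta$ |

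## 2 Preliminary

This section recalls the problem and the algorithm. Earlier work is discussed further in Sec. A.

### 2.1 Problem Setting

The $n\ge2$ nodes of a connected undirected graph $G$ minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$. All nodes start at $\mathbf x^{(0)}$. In round $r$, node $i$ obtains a stochastic gradient $\mathbf g_i^{(r)}$ of $f_i$ at its parameter $\mathbf x_i^{(r)}$. The matrices $\mathbf X^{(r)},\mathbf G^{(r)}\in\mathbb R^{d\times n}$ have these vectors as columns, and a bar denotes an average over the nodes.

### 2.2 Edge-Consensus Learning

Let $\mathbf W$ be a mixing matrix on $G$, that is, a symmetric doubly stochastic matrix supported on the edges and the diagonal. Let $\alpha_{i|j}=\alpha_{j|i}\ge0$ be edge weights. The G-ECL [1] with step size $\eta$ (called $\eta'$ there) is

$$
\begin{aligned}
\tilde{\mathbf x}_i^{(r)}&=\sum_jW_{ij}\mathbf x_j^{(r)},\qquad \mathbf x_i^{(r+1)}=\tilde{\mathbf x}_i^{(r)}-\eta(\mathbf g_i^{(r)}-\mathbf c_i^{(r)}),\\
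\mathbf c_i^{(r+1)}&=\sum_jW_{ij}(\mathbf c_j^{(r)}-\mathbf g_j^{(r)})+\mathbf g_i^{(r)}+\sum_j\frac{\alpha_{i|j}}2(\tilde{\mathbf x}_j^{(r)}-\tilde{\mathbf x}_i^{(r)}).
\end{aligned}\tag{1}
$$

We always take $\mathbf c_i^{(0)}=\mathbf 0$. Our sharpest results concern the following hyperparameters.

**Assumption 1.** $\mathbf W$ is positive semidefinite, and $\mathbf I-\mathbf W$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$. Moreover, $\alpha_{i|j}=2\beta W_{ij}/\eta$ for some $\beta\in[0,1]$. We define

$$p=\lambda_2,\qquad q=\beta p+(1-\beta)p^2 .$$

This $p$ is within a factor of two of the best $p$ in [1]. The case $\beta=0$ is gradient tracking.

By the ECL we mean the version that [1] identifies with Eq. (1), which has relaxation parameter $\theta=\frac12$ and equal sums $\sum_j\alpha_{i|j}$. It is the case $\beta=1$ in which $\mathbf W$ has a constant diagonal larger than $\frac12$, and its recursion is that of EXTRA. Every such $\mathbf W$ can be combined with every $\eta$, by setting the original ECL step size to $\eta/(2W_{11}-1)$.

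## 3 Relationship between G-ECL and Other Methods

We isolate two properties of the G-ECL. The first yields the lower bound, and the second yields the upper bound. Proofs of the theorems are deferred to the Appendix.

### 3.1 Average-Preserving Methods

**Definition 1.** An *average-preserving method* with prescribed step sizes $\eta_0,\eta_1,\ldots\ge0$ is a deterministic rule that computes $\mathbf X^{(r)}$ from $\mathbf G^{(0)},\dots,\mathbf G^{(r-1)}$. For arbitrary values of these inputs, it must satisfy the following.

1. (Locality) $\mathbf x_i^{(r)}$ depends only on those $\mathbf g_j^{(t)}$ with $\operatorname{dist}(i,j)\le r-t$. It equals $\mathbf x^{(0)}$ if all of them are zero.
2. (Average sequence) $\bar{\mathbf x}^{(r+1)}=\bar{\mathbf x}^{(r)}-\eta_r\bar{\mathbf g}^{(r)}$.

The rule may be nonlinear, may know the graph, and may use unlimited memory and message sizes.

The G-ECL is average-preserving for every $\mathbf W$ and $\{\alpha_{i|j}\}$. Indeed, by induction on Eq. (1), $\mathbf g_j^{(t)}$ affects $\mathbf x_i^{(r)}$ only within distance $r-t-1$ and $\mathbf c_i^{(r)}$ only within distance $r-t$. Zero inputs cause no movement, and $\sum_i\mathbf c_i^{(r)}$ remains zero. The Gossip algorithm and Exact-Diffusion also belong to the class. Methods with several exchanges per round are covered by replacing $G$ with a power of $G$.

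### 3.2 Reformulation

**Definition 2.** Let $0<p^2\le q\le1$ and $w_j=3e^{-pj/14}$. A method is *$(p,q)$-stable* if

$$\mathbf X^{(r)}=\mathbf X^{(0)}-\eta\sum_{t<r}\mathbf G^{(t)}(\mathbf J+\mathbf H_{r-1-t}),\tag{2}$$

where the $\mathbf H_j$ are symmetric matrices that do not depend on $\eta$ and, with $\mathbf S_r=\sum_{j<r}\mathbf H_j$, satisfy

$$\mathbf H_j\mathbf 1=\mathbf 0,\qquad\|\mathbf H_j\|\le w_j,\qquad\|\mathbf S_r\|\le w_r/\sqrt q .$$

Its noise constant is $\kappa=\frac1n\sum_{j\ge0}\|\mathbf H_j\|_F^2\lesssim1/p$.

**Theorem 1.** Under Assumption 1, the G-ECL is $(p,q)$-stable, and $\kappa\lesssim\frac1n\sum_{k\ge2}\lambda_k^{-1}$.

**Example 1.** Exact-Diffusion is the case $\beta=1$ with input $\mathbf G^{(t)}\mathbf W$ in place of $\mathbf G^{(t)}$. The adapt-then-combine forms of gradient tracking are the case $\beta=0$ with input $\mathbf G^{(t)}\mathbf W$ or $\mathbf G^{(t)}\mathbf W^2$. This multiplies $\mathbf H_j$ by a commuting matrix of norm one, so these methods are also $(p,q)$-stable.

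**Example 2.** Let $\delta$ be the diameter of $G$. Take $\mathbf H_j=\mathbf I-\mathbf J$ for $j<\delta$, $\mathbf H_j=\mathbf J-\mathbf I$ for $\delta\le j<2\delta$, and $\mathbf H_j=\mathbf 0$ afterwards. A node uses the gradient of another node only after $\delta$ rounds, so this method is average-preserving. It is $(\delta^{-1},\delta^{-2})$-stable.

## 4 Setup

We use the following assumptions throughout.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Noise).** Given the past, the vectors $\mathbf g_i^{(r)}-\nabla f_i(\mathbf x_i^{(r)})$ are independent, have mean zero, and have second moment at most $\sigma^2$.

**Assumption 4 (Heterogeneity).** $\frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\zeta^2$ for all $\mathbf x$.

Our upper bounds use Assumption 4 at a single point, which is $\mathbf x^{(0)}$ in Theorem 3. Our hard instances satisfy it everywhere.

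We write $f^\star=\inf f$ and consider two cases.

**Convex:** Each $f_i$ is convex, and $\|\mathbf x^{(0)}-\mathbf x^\star\|\le D$ for some minimizer $\mathbf x^\star$. The error is $\mathrm{Err}=\mathbb Ef(\hat{\mathbf x})-f^\star$, where $\hat{\mathbf x}=\frac1R\sum_{r<R}\bar{\mathbf x}^{(r)}$.

**Non-convex:** $f(\mathbf x^{(0)})-f^\star\le LD^2$. The error is $\mathrm{Err}=\frac1{LR}\sum_{r<R}\mathbb E\|\nabla f(\bar{\mathbf x}^{(r)})\|^2$.

In both cases we define $h=\zeta/(LD)$. A method that never moves has error of order at most $LD^2$.

## 5 Convergence Results

### 5.1 Main Theorems

**Theorem 2 (Lower Bound).** Suppose that $G$ contains two sets of $\rho n$ nodes each whose distance exceeds $2T$, for an integer $T\ge1$. Let $h'=\sqrt\rho\,h$ and $R\ge8T$. For every average-preserving method with non-increasing step sizes, there is a convex problem with $d=2$ and $\sigma=0$ such that

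$$\mathrm{Err}\gtrsim LD^2\min\Big\{1,\ \frac TR\min\{h',\sqrt{h'}\}\Big\}.$$

The same bound holds for $f(\bar{\mathbf x}^{(R)})-f^\star$. If $h'\ge1$, it also holds for the worst-case error in the non-convex case.

Every graph of diameter at least three qualifies with $T=1$ and $\rho=1/n$. The method and its step sizes may depend on $L$, $D$, $\zeta$, and $R$.

**Theorem 3 (Upper Bound).** There is an absolute constant $c>0$ with the following property. In both cases, every $(p,q)$-stable method with $\eta\le cp/L$ satisfies

$$\mathrm{Err}\lesssim\frac{D^2}{\eta R}+\frac{\eta\sigma^2}n+\eta^2L\sigma^2\kappa+\frac{\eta^3L^2\zeta^2}{p^2qR}.\tag{3}$$

Consequently, there is a step size for which

$$\mathrm{Err}\lesssim\frac{\sigma D}{\sqrt{nR}}+\Big(\frac{L\sigma^2\kappa D^4}{R^2}\Big)^{1/3}+\frac{LD^2}R\Big(\frac1p+\sqrt{\frac h{p\sqrt q}}\Big).$$

In the convex case, these bounds also hold for $\frac1R\sum_{r<R}(\mathbb Ef(\bar{\mathbf x}^{(r)})-f^\star)$.

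We call $\mathbf W$ *vertex-transitive* if the permutations of the nodes that preserve $\mathbf W$ act transitively. Uniform weights on the ring, torus, and complete graph are examples.

**Theorem 4 (Exact Rate).** Suppose that $\sigma=0$, Assumption 1 holds with fixed $\mathbf W$ and $\beta$, and $\mathbf W$ is vertex-transitive. Define

$$\Gamma=\min\Big\{\frac h{\sqrt q},\ \sqrt{\frac h{p\sqrt q}}\Big\},$$

and let $R\ge400\max\{1/q,\Gamma\}$. Then the G-ECL satisfies

$$\inf_{\eta>0}\ \sup\ \mathrm{Err}=\Theta\Big(\frac{LD^2(1+\Gamma)}R\Big),$$

where the supremum is over all problems in all dimensions. This holds for every $h\ge0$ in the convex case and for every $h\ge\sqrt q/p$ in the non-convex case.

**Corollary 1.** Let $G$ be a ring of length $m\ge8$ or an $m\times m$ torus with $m\ge8$. Suppose that $\sigma=0$, $h\ge3$, and $R\ge2\delta\sqrt h$. In both cases, the best worst-case error of an average-preserving method with non-increasing step sizes is $\Theta(LD^2\delta\sqrt h/R)$.

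*Proof.* Apply Theorem 2 to two opposite arcs or strips of width $\lfloor m/4\rfloor$, with $T=\lfloor m/8\rfloor$ and $\rho\ge\frac18$. Apply Theorem 3 to Example 2. ∎

**Limitation:** We do not claim that the noise terms in Theorem 3 are tight, and we do not treat strongly convex problems. Methods that alter the average sequence, for example through momentum or clipping, lie outside Definition 1. The non-convex lower bounds concern the time average used in [1], not the best iterate.

### 5.2 Discussion

First, we compare with [1]. Theorem 2 does not contradict the rates proved there, but it shows that their initialization cannot simply be dropped. For fixed $R$ and large $\zeta$, no choice of $\mathbf W$, $\{\alpha_{i|j}\}$, and $\eta$ improves on the trivial error by more than a constant factor. The experiments in [1] use quadratics with a common Hessian, for which heterogeneity does not affect the average sequence. Our local functions also differ only in their linear terms, but they are not quadratic.

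Next, we explain the exponent. Heterogeneity spreads the nodes over a distance $\eta\zeta/\sqrt q$ for about $1/p$ rounds. In each of these rounds the average can be displaced by $\eta L$ times that distance, for a total of

$$Y=\frac{\eta^2L\zeta}{p\sqrt q}.\tag{4}$$

Keeping $Y$ below $D$ forces $\eta$ to be of order $\zeta^{-1/2}$. The last term of Eq. (3) equals $Y^2/(\eta R)$, which is smaller than the corresponding term in [8] by the factor $\eta L/p$.

Theorem 4 also shows that the term containing $\alpha_{i|j}$ in Eq. (1), which [1] regarded as inessential, changes the rate. For large $h$, the ECL is faster than the G-ECL with $\alpha_{i|j}=0$ by a factor $\Theta(p^{-1/4})$.

Finally, the restriction to non-increasing step sizes is needed. Suppose that $\sigma=0$, $h>1$, and Assumption 1 holds. Run Eq. (1) with step size zero for $R_0=\lceil p^{-1}\log h\rceil$ rounds. The parameters do not move, and the matrix with columns $\nabla f_i(\mathbf x^{(0)})-\mathbf c_i^{(r)}$ is multiplied by $\mathbf W$ in each round. The rest of the run is the zero-initialized run on the functions $f_i-\langle\mathbf c_i^{(R_0)},\cdot\rangle$. Their average is $f$, and their heterogeneity at $\mathbf x^{(0)}$ is at most $LD$. Theorem 3 then gives error $\lesssim LD^2/(pR)$ over the next $R$ rounds. Thus, a warm-up reduces the cost of heterogeneity to a logarithm, and by Theorem 2 no average-preserving method achieves this without increasing its step size.

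## 6 Conclusion

We studied the ECL and G-ECL with corrections initialized to zero. Locality and the SGD recursion for the average already force a cost of order $\sqrt\zeta/R$ when the step sizes are non-increasing. Standard bias-corrected methods with positive semidefinite mixing matrices attain this order. For exact gradients and vertex-transitive matrices, we also determined the dependence of the ECL on the spectral gap.

## A Related Work

### A.1 Bias-Corrected Methods

The closest upper bounds are those of Alghunaim and Yuan [8]. In our normalization, their heterogeneity terms are $\eta^2L\zeta^2/(p^2R)$ for Exact-Diffusion and $\eta^2L\zeta^2/(p^3R)$ for gradient tracking. Balancing them against $D^2/(\eta R)$ gives the entries of Table 1.

Our improvement comes from treating the initial drift as a summable gradient error, in the manner of Schmidt et al. [17]. The one-step descent inequalities are standard [4]. A convolution like Eq. (2) is used for gradient tracking in [10], and noise constants that average over the spectrum appear in [10, 11]. The convex bound that is linear in $\zeta$, used in Sec. E for small $h$, is of a familiar primal-dual type [18, 19]. Example 2 borrows the idea of relaying delayed information from [20].

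### A.2 Lower Bounds

The heterogeneity lower bounds for the Gossip algorithm [4] and local SGD [13] exploit a persistent bias, which corrected methods do not have. The lower bounds for gradient tracking in [10] concern the noise. Lower bounds for unrestricted methods [14, 15] cannot grow indefinitely with $\zeta$, because such methods can exchange their initial gradients before they move.

Our construction uses three known ideas. Data are placed on two distant sets, as in [14]. Unequal curvature converts spread into bias, as in [12, 13]. A Huber function limits the speed of gradient descent, as in [16].

## B Proof of Theorem 1

**Lemma 1.** Let $0<\lambda\le1$ and $\lambda^2\le s\le\lambda$. Define

$$\mathbf M=\begin{pmatrix}1-2\lambda&-\sqrt s\\ \sqrt s&1\end{pmatrix},\qquad\binom{P_j}{U_j}=\mathbf M^j\binom10,\qquad E_\tau(x,u)=x^2+u^2+\tau xu .$$

(a) $\|\mathbf M^j\|\le3e^{-\lambda j/14}$.

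(b) $\sum_{j<r}P_j=U_r/\sqrt s$. Moreover, $\sum_{r=1}^T|U_r|\ge\frac1{48\lambda}$ for $T=\lceil49/\lambda\rceil$.

(c) If $\tau=\frac32\sqrt s$ and $(x',u')^\top=\mathbf M(x,u)^\top$, then for all $\gamma\in\mathbb R$,

$$E_\tau(x'-\gamma,u')\le E_\tau(x,u)-2\gamma x+21\gamma^2 .$$

*Proof.* Let $k=s/\lambda\in[\lambda,1]$. For $0\le\tau\le\frac32$, the form $E_\tau$ lies between $\frac14(x^2+u^2)$ and $\frac74(x^2+u^2)$. Expanding $(x',u')^\top=\mathbf M(x,u)^\top$ gives

$$
\begin{aligned}
u'^2-u^2&=sx^2+2\sqrt s\,xu,\\
x'u'-xu&=(1-2\lambda)\sqrt s\,x^2-\sqrt s\,u^2-(2\lambda+s)xu,\\
x'^2+u'^2-x^2-u^2&=(-4\lambda+4\lambda^2+s)x^2+su^2+4\lambda\sqrt s\,xu .
\end{aligned}\tag{5}
$$

(a) Let $t=\lambda/\sqrt s\le1$ and $\tau=\frac32t$. By Eq. (5),

$$
\begin{aligned}
\frac{E_\tau(x,u)-E_\tau(x',u')}\lambda&=(\tfrac52-\lambda-k)x^2+(\tfrac32-k)u^2+t(3-\tfrac52k)xu\\
&\ge(\tfrac52-2k)x^2+(\tfrac32-k)u^2-(3-\tfrac52k)|xu| .
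\end{aligned}
$$

The last expression is affine in $k$, and it is at least $\frac14(x^2+u^2)$ at both $k=0$ and $k=1$. Hence $E_\tau$ contracts by the factor $1-\lambda/7$, and $\|\mathbf M^j\|^2\le7(1-\lambda/7)^j$.

(b) The identity follows from $U_{j+1}=U_j+\sqrt sP_j$. Write $\mathsf P=\sum_jP_j^2$, $\mathsf U=\sum_jU_j^2$, and $\mathsf Z=\sum_jP_jU_j$. Summing the three lines of Eq. (5) along the orbit gives, in turn,

$$\mathsf Z=-\tfrac12\sqrt s\,\mathsf P,\qquad\mathsf U=(1-\lambda+\tfrac s2)\mathsf P\ge\tfrac12\mathsf P,$$

$$-1=(-4\lambda+4\lambda^2+s-2\lambda s)\mathsf P+s\mathsf U\ge-4\lambda\mathsf P .$$

Thus $\mathsf U\ge\frac1{8\lambda}$. By (a), $\sum_{r>T}U_r^2\le63e^{-7}/\lambda\le\frac1{16\lambda}$. The claim follows because $U_0=0$ and $|U_r|\le3$.

(c) Let $Q=\lambda x^2+su^2$. By Eq. (5),

$$E_\tau(x,u)-E_\tau(x',u')=\big(4-\tfrac52k-\lambda(4-3k)\big)\lambda x^2+\tfrac12su^2-\sqrt\lambda(1-\tfrac32k)(\sqrt\lambda x)(\sqrt su).$$

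Since $\lambda\le k$, the first bracket is at least $\frac12+(1-k)(\frac72-3k)\ge\frac12$. Also, $\sqrt\lambda|1-\frac32k|\le\sqrt k|1-\frac32k|\le\frac12$. The difference is therefore at least $Q/4$.

Next, $E_\tau(x'-\gamma,u')=E_\tau(x',u')-2\gamma o+\gamma^2$, where

$$o=x'+\tfrac\tau2u'=x-(2\lambda-\tfrac34s)x-\tfrac14\sqrt s\,u .$$

By the Cauchy–Schwarz inequality, $|o-x|^2\le5Q$. Finally, $2|\gamma|\sqrt{5Q}\le Q/4+20\gamma^2$. ∎

*Proof of Theorem 1.* Let $\mathbf e_1=\mathbf 1/\sqrt n,\mathbf e_2,\dots,\mathbf e_n$ be orthonormal eigenvectors of $\mathbf I-\mathbf W$, and let $s_k=\beta\lambda_k+(1-\beta)\lambda_k^2$. Fix $k\ge2$ and drop the index. Let $x_r,c_r,g_r$ be the components along $\mathbf e_k$ of the parameters, corrections, and gradients. Eq. (1) reads

$$x_{r+1}=(1-\lambda)x_r-\eta(g_r-c_r),\qquad\eta c_{r+1}=(1-\lambda)\eta c_r+\lambda\eta g_r-\beta\lambda(1-\lambda)x_r .$$

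With $u_r=-(\eta c_r+\lambda x_r)/\sqrt s$, this becomes, in each of the $d$ coordinates,

$$\binom{x_{r+1}}{u_{r+1}}=\mathbf M\binom{x_r}{u_r}-\binom{\eta g_r}0,\qquad x_0=u_0=0.\tag{6}$$

Together with the average sequence, this gives Eq. (2) with $\mathbf H_j=\sum_{k\ge2}P_j(\lambda_k,s_k)\mathbf e_k\mathbf e_k^\top$. The required bounds follow from Lemma 1(a) and (b), because $\lambda_k\ge p$ and $s_k\ge q$. ∎

## C Proof of Theorem 2

### C.1 Hard Instance

We write a parameter as $\mathbf z=(\mathbf x,y)$ with $y\in\mathbb R$, and we let $\mathcal K=\{\mathbf z:\|\mathbf x\|\le y\}$. For $\epsilon>0$, define $\psi_\epsilon$ by $\psi_\epsilon(0)=0$ and $\psi_\epsilon'(y)=\min\{\epsilon,\frac L2\max\{y,0\}\}$. Then

$$\psi_\epsilon'(y)=\epsilon\quad\text{and}\quad\psi_\epsilon(y)\ge\epsilon y/2\qquad\text{for }y\ge2\epsilon/L.\tag{7}$$

Given vectors with $\sum_i\mathbf v_i=\mathbf 0$ and $\frac1n\sum_i\|\mathbf v_i\|^2=1$, define

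$$f(\mathbf z)=\frac L4\operatorname{dist}(\mathbf z,\mathcal K)^2+\psi_\epsilon(y),\qquad f_i(\mathbf z)=f(\mathbf z)+\zeta\langle\mathbf v_i,\mathbf x\rangle.\tag{8}$$

These functions are convex and satisfy Assumptions 2 and 4. We start at $\mathbf z^{(0)}=\mathbf 0$, which is a minimizer of $f$, and $f^\star=0$.

Let $\mathbf z_{\mathcal K}$ be the projection of $\mathbf z$ onto $\mathcal K$, and write $\mathbf z-\mathbf z_{\mathcal K}=(\mathbf b,-b_0)$. This vector is orthogonal to $\mathbf z_{\mathcal K}$ and lies in the polar cone $-\mathcal K$, so $\|\mathbf b\|\le b_0$. Since $\mathbf z_{\mathcal K}\in\mathcal K$, we also have $\|\mathbf x\|\le y+2b_0$. Defining $F(\mathbf z)=Lb_0/2\ge0$, we get

$$\|\nabla_{\mathbf x}f\|\le F,\qquad\partial_yf=\psi_\epsilon'(y)-F,\qquad F\ge\tfrac L4(\|\mathbf x\|-y).\tag{9}$$

If $y>0$, then $\langle\nabla f,\mathbf z_{\mathcal K}\rangle=\psi_\epsilon'(y)(y+b_0)$ and $\|\mathbf z_{\mathcal K}\|\le\sqrt2(y+b_0)$. Therefore,

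$$\|\nabla f(\mathbf z)\|^2\ge\psi_\epsilon'(y)^2/2.\tag{10}$$

For a run of an average-preserving method, define

$$\bar F_r=\frac1n\sum_iF(\mathbf z_i^{(r)}),\qquad I_r=\sum_{t<r}\eta_t\bar F_t .$$

The sequence $I_r$ is non-decreasing. The average sequence, Eq. (9), and $\psi_\epsilon'(0)=0$ imply

$$I_r-\epsilon\sum_{t=1}^{r-1}\eta_t\le\bar y^{(r)}\le I_r,\qquad\bar F_r\ge\frac L4\Big(\frac1n\sum_i\|\mathbf x_i^{(r)}\|-I_r\Big).\tag{11}$$

### C.2 Technical Lemmas

In this subsection, the method is average-preserving with non-increasing step sizes, $R\ge8T$, and $\eta=\frac1T\sum_{t=1}^T\eta_t$. Then $\sum_{t=1}^{R'-1}\eta_t\le\eta R'$ for every $R'\ge T$. The convex statements hold both for $\mathrm{Err}$ and for the error of the last iterate.

**Lemma 2 (Small Step Sizes).** In both cases, there is a problem with identical local functions such that $\mathrm{Err}\gtrsim D^2/\Lambda$, where $\Lambda=\max\{\eta R,1/L\}$.

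*Proof.* Let $f_i=\psi_\epsilon(|y|)$, and start at $y^{(0)}=D'>0$. We will take $\epsilon\le D'/(8\Lambda)$, so that $2\epsilon/L\le D'/4$ and $\bar y^{(1)}=D'-\eta_0\epsilon$.

If $\eta_0\le16\Lambda$, choose $\epsilon=D'/(32\Lambda)$, which gives $\bar y^{(1)}\ge D'/2$. Otherwise, choose $\epsilon=D'/(8\Lambda)$, which gives $\bar y^{(1)}\le-D'$. The later rounds move the average by at most $\epsilon\eta R\le D'/8$ in total. Since $R\ge8$, all of $\bar y^{(0)},\dots,\bar y^{(R)}$ and the time average have absolute value at least $D'/4$.

In the convex case, take $D'=D$. By Eq. (7), the error is at least $\epsilon D/8$. In the non-convex case, take $D'=D\sqrt{L\Lambda}$. The initial gap is then at most $\epsilon D'\le LD^2$, and $\mathrm{Err}=\epsilon^2/L\gtrsim D^2/\Lambda$. ∎

**Lemma 3 (From Displacement to Error).** Let $a>0$, and let $c_0>0$ be an absolute constant. Suppose that, for some $\{\mathbf v_i\}$ and every $\epsilon>0$, the run on Eq. (8) satisfies

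$$I_{T+1}\ge Y(\eta):=c_0\,a\eta\zeta\min\{1,\eta LT\}.$$

Let $\Gamma_0=\min\{ah,\sqrt{aTh}\}$. Then some convex problem has $\mathrm{Err}\gtrsim LD^2\min\{1,\Gamma_0/R\}$. If $ah\ge T$, the same holds in the non-convex case.

*Proof.* We may assume that $h>0$. Let $\eta_\star=1/(L\Gamma_0)$. If $\eta\le\eta_\star$ or $\eta LR\le1$, the claim follows from Lemma 2, so assume that neither holds. Since $Y(\eta)/\eta$ is non-decreasing and $Y(\eta_\star)\ge c_0D$, the number $Y=Y(\eta)$ satisfies

$$Y\ge c_0D,\qquad Y/\eta\ge c_0LD\Gamma_0.\tag{12}$$

Let $R'$ be an integer with $\max\{8T,1/(\eta L)\}\le R'\le R$, and choose $\epsilon=Y/(4\eta R')$. Then $2\epsilon/L\le Y/2$. By Eq. (11),

$$\bar y^{(r)}\ge-Y/4\quad(r\le T),\qquad\bar y^{(r)}\ge3Y/4\quad(T<r\le R').$$

At most a quarter of the rounds $r<R'$ satisfy $r\le T$.

In the convex case, take $R'=R$. Both $\bar y^{(R)}$ and the time average of $\bar y^{(r)}$ are at least $Y/2$. By Eqs. (7) and (12), the error is at least

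$$\frac{\epsilon Y}4=\frac{Y^2}{16\eta R}\gtrsim\frac{LD^2\Gamma_0}R .$$

In the non-convex case, take $R'=\max\{8T,\lceil1/(\eta L)\rceil\}$. The condition $ah\ge T$ gives $\Gamma_0\ge T$, so $R'\le8\Gamma_0$. By Eqs. (10) and (12),

$$\sum_{r<R}\|\nabla f(\bar{\mathbf z}^{(r)})\|^2\ge\frac{3R'\epsilon^2}8=\frac{3Y^2}{128\eta^2R'}\gtrsim L^2D^2\Gamma_0 .$$

Dividing by $LR$ gives the claim. ∎

### C.3 Lower Bound for Average-Preserving Methods

*Proof of Theorem 2.* Call the two sets $\mathcal V_+$ and $\mathcal V_-$. Use Eq. (8) with scalar $x$, with $v_i=\pm1/\sqrt{2\rho}$ on $\mathcal V_\pm$, and with $v_i=0$ elsewhere.

We have $\nabla f(\mathbf 0)=\mathbf 0$. By locality and induction on $t$, both $\mathbf z_j^{(t)}$ and $\mathbf g_j^{(t)}$ therefore vanish whenever $\operatorname{dist}(j,\mathcal V_+\cup\mathcal V_-)>t$.

Let $\mathcal U=\{i:\operatorname{dist}(i,\mathcal V_+)\le T\}$ and $r\le T$. Consider a nonzero $\mathbf g_j^{(t)}$ with $t<r$. If $j\in\mathcal U$, then $j$ is within distance $t$ of $\mathcal V_+$, so at round $r$ this input can affect only nodes of $\mathcal U$. If $j\notin\mathcal U$, then $j$ is within distance $t$ of $\mathcal V_-$, so it can affect no node of $\mathcal U$.

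Now replace all inputs outside $\mathcal U$ by zero. The round-$r$ parameters in $\mathcal U$ do not change, and all the others become zero. The average sequence for these modified inputs gives

$$\sum_{i\in\mathcal U}x_i^{(r)}=-\sum_{t<r}\eta_t\sum_{i\in\mathcal U}\big(\zeta v_i+\partial_xf(\mathbf z_i^{(t)})\big).$$

By Eq. (9), it follows that $\frac1n\sum_i|x_i^{(r)}|\ge\sqrt{\rho/2}\,\zeta\sum_{t<r}\eta_t-I_r$. Eq. (11) then yields

$$\bar F_r\ge\frac L4\Big(\sqrt{\rho/2}\,\zeta\sum_{t<r}\eta_t-2I_{T+1}\Big).$$

Multiply by $\eta_r$ and sum over $r=1,\dots,T$. Because the step sizes are non-increasing,

$$\sum_{r=1}^T\eta_r\sum_{t<r}\eta_t\ge\sum_{r=1}^T\eta_r\sum_{t=1}^r\eta_t\ge\frac{(\eta T)^2}2 .$$

Hence

$$I_{T+1}\ge\frac{\sqrt{\rho/2}\,L\zeta(\eta T)^2}{8+4\eta LT}\gtrsim\sqrt\rho\,T\eta\zeta\min\{1,\eta LT\}.$$

Lemma 3 with $a=\sqrt\rho\,T$ proves the theorem. ∎

## D Proof of Theorem 3

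### D.1 Additional Notation

For a random $d\times n$ matrix, let $\|\cdot\|_*^2=\frac1n\mathbb E\|\cdot\|_F^2$. For a random vector, let $\|\cdot\|_*^2=\mathbb E\|\cdot\|^2$. Let $\mathbf A^{(r)}$ have columns $\nabla f_i(\bar{\mathbf x}^{(r)})$. We split the disagreement into a deterministic initial drift and a remainder:

$$\mathbf X^{(r)}-\mathbf X^{(r)}\mathbf J=\mathbf Z^{(r)}+\mathbf D^{(r)},\qquad\mathbf Z^{(r)}=-\eta\mathbf A^{(0)}\mathbf S_r .$$

Let $\phi_r=\|\mathbf Z^{(r)}\|_*$ and $\Xi_r=\|\mathbf D^{(r)}\|_*^2$. Since $\mathbf J\mathbf S_r=\mathbf 0$, Assumption 4 at $\mathbf x^{(0)}$ gives $\phi_r\le\eta\zeta w_r/\sqrt q$. Also, $\sum_{j\ge l}w_j\le15w_l/p$. With $Y$ as in Eq. (4), we obtain

$$\eta L\sum_r\phi_r\le45Y,\qquad\Big(\frac{\eta L}p\Big)^2\sum_r\phi_r^2\lesssim\frac{Y^2}p.\tag{13}$$

We treat the two cases together through the following definitions.

- Convex: $V(\mathbf x)=\|\mathbf x-\mathbf x^\star\|$ and $e_r=\mathbb Ef(\bar{\mathbf x}^{(r)})-f^\star$.
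- Non-convex: $V(\mathbf x)=\sqrt{(f(\mathbf x)-f^\star)/L}$ and $e_r=\mathbb E\|\nabla f(\bar{\mathbf x}^{(r)})\|^2/L$.

Smoothness gives $\|\nabla f\|^2\le2L(f-f^\star)$, and hence

$$f(\mathbf x+\mathbf b)-f^\star\le\big(\sqrt{f(\mathbf x)-f^\star}+\sqrt{L/2}\,\|\mathbf b\|\big)^2 .$$

In both cases, therefore, $V$ is $1$-Lipschitz, $V(\mathbf x^{(0)})\le D$, and $\|\nabla f(\bar{\mathbf x}^{(r)})\|_*^2\le2Le_r$. Below, sums over $r$ range over $0\le r<R$.

### D.2 Convergence Analysis

**Lemma 4 (Descent Lemma).** If $\eta\le\frac1{4L}$, then

$$\eta\sum_re_r\lesssim D^2+Y^2+\frac{R\eta^2\sigma^2}n+\eta L\sum_r\Xi_r .$$

*Proof.* Fix $r$. Let $\mathbf d_i$ be the columns of $\mathbf D^{(r)}$, and let $\bar{\boldsymbol\xi}$ be the average noise of round $r$. Define

$$\omega=\frac1n\sum_i\|\mathbf d_i\|^2,\qquad\mathbf v=\frac1n\sum_i\nabla f_i(\bar{\mathbf x}^{(r)}+\mathbf d_i),\qquad\mathbf y=\bar{\mathbf x}^{(r)}-\eta(\mathbf v+\bar{\boldsymbol\xi}).$$

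By smoothness, $\|\mathbf v-\nabla f(\bar{\mathbf x}^{(r)})\|^2\le L^2\omega$ and $\|\bar{\mathbf x}^{(r+1)}-\mathbf y\|\le\gamma_r:=\eta L\phi_r$.

In the convex case, convexity and smoothness give

$$\langle\mathbf v,\bar{\mathbf x}^{(r)}-\mathbf x^\star\rangle\ge f(\bar{\mathbf x}^{(r)})-f^\star-\tfrac L2\omega,\qquad\|\mathbf v\|^2\le2L^2\omega+4L(f(\bar{\mathbf x}^{(r)})-f^\star).$$

In the non-convex case, conditionally on the past,

$$\mathbb Ef(\mathbf y)\le f(\bar{\mathbf x}^{(r)})-\frac\eta2\|\nabla f(\bar{\mathbf x}^{(r)})\|^2+\frac\eta2L^2\omega+\frac{L\eta^2\sigma^2}{2n}.$$

Define $N_r^2=\mathbb EV(\bar{\mathbf x}^{(r)})^2$ and $\nu_r=2\eta L\Xi_r+\eta^2\sigma^2/n$. In both cases we obtain $\mathbb EV(\mathbf y)^2\le N_r^2-\frac\eta2e_r+\nu_r$. Since $V$ is $1$-Lipschitz, Minkowski's inequality gives

$$N_{r+1}\le\sqrt{N_r^2-\tfrac\eta2e_r+\nu_r}+\gamma_r.\tag{14}$$

By induction, the right-hand side of Eq. (14) is at most $(D^2+\sum_{t\le r}\nu_t)^{1/2}+\sum_{t\le r}\gamma_t$. In particular, it is at most $\bar N=(D^2+\sum_r\nu_r)^{1/2}+\sum_r\gamma_r$. Squaring Eq. (14) therefore gives

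$$N_{r+1}^2\le N_r^2-\tfrac\eta2e_r+\nu_r+2\bar N\gamma_r .$$

Summing over $r$, we get $\frac\eta2\sum_re_r\le2\bar N^2$. The claim follows from Eq. (13). ∎

**Lemma 5 (Consensus Distance).** If $\eta L/p$ is at most a sufficiently small absolute constant, then

$$\eta L\sum_r\Xi_r\lesssim\Big(\frac{\eta L}p\Big)^2\eta\sum_re_r+Y^2+\frac{R\eta^2\sigma^2}n+R\eta^3L\sigma^2\kappa .$$

*Proof.* Let $\nabla f(\mathbf X^{(t)})$ have columns $\nabla f_i(\mathbf x_i^{(t)})$, and let $\mathbf N^{(t)}=\mathbf G^{(t)}-\nabla f(\mathbf X^{(t)})$. By Eq. (2),

$$
\begin{aligned}
\mathbf D^{(r)}={}&-\eta\sum_{t<r}\Big[\mathbf N^{(t)}+\big(\nabla f(\mathbf X^{(t)})-\mathbf A^{(t)}\big)+\big(\mathbf A^{(t)}-\mathbf A^{(r)}\big)\Big]\mathbf H_{r-1-t}\\
&-\eta\big(\mathbf A^{(r)}-\mathbf A^{(0)}\big)\mathbf S_r .
\end{aligned}
$$

By Assumption 3, the noise terms together have $\|\cdot\|_*$-norm at most $\eta\sigma\sqrt\kappa$.

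Let $b_t=\sqrt{2Le_t}+L\sqrt{\Xi_t}+L\phi_t$. This number bounds both $\|\nabla f(\mathbf X^{(t)})-\mathbf A^{(t)}\|_*$ and $\|\frac1n\sum_i\nabla f_i(\mathbf x_i^{(t)})\|_*$. The average sequence then gives

$$\|\mathbf A^{(t)}-\mathbf A^{(r)}\|_*\le L\|\bar{\mathbf x}^{(t)}-\bar{\mathbf x}^{(r)}\|_*\le\eta L\sum_{j=t}^{r-1}b_j+\eta L\sigma\sqrt{\frac{r-t}n}.$$

We have $\|\mathbf S_r\|\le w_r/p$, because $q\ge p^2$. Moreover, for $j<r$,

$$\sum_{t\le j}w_{r-1-t}+\frac{w_r}p\le\frac{16}pw_{r-1-j},\qquad\sum_{t<r}w_{r-1-t}\sqrt{r-t}+\frac{w_r\sqrt r}p\lesssim p^{-3/2}.$$

Combining these estimates and using $\eta L\le p$, we get

$$\sqrt{\Xi_r}\lesssim\eta\sum_{j<r}w_{r-1-j}b_j+\frac{\eta^2L\sigma}{\sqrt{np^3}}+\eta\sigma\sqrt\kappa .$$

Young's convolution inequality yields

$$\sum_r\Xi_r\lesssim\frac{\eta^2}{p^2}\sum_r\big(Le_r+L^2\Xi_r+L^2\phi_r^2\big)+\frac{R\eta^4L^2\sigma^2}{np^3}+R\eta^2\sigma^2\kappa .$$

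For small $\eta L/p$, the term containing $\Xi_r$ can be absorbed into the left-hand side. Multiplying by $\eta L$ and using Eq. (13) and $\eta L\le p$ proves the claim. ∎

*Proof of Theorem 3.* Insert Lemma 5 into Lemma 4. For a sufficiently small $c$, the term containing $e_r$ on the right can be absorbed. Dividing by $\eta R$ shows that $\frac1R\sum_re_r$ satisfies Eq. (3). This quantity equals $\mathrm{Err}$ in the non-convex case, and it bounds $\mathrm{Err}$ in the convex case by Jensen's inequality. The tuned rate follows from the choice

$$\eta=\min\Big\{\frac{cp}L,\ \sqrt{\frac{Dp\sqrt q}{L\zeta}},\ \frac{D\sqrt n}{\sigma\sqrt R},\ \Big(\frac{D^2}{L\sigma^2\kappa R}\Big)^{1/3}\Big\}.$$

∎

## E Proof of Theorem 4

### E.1 Lower Bound

Let $\boldsymbol\Pi$ be the orthogonal projector onto the eigenspace of $\mathbf W$ for the eigenvalue $1-p$. By vertex-transitivity, all its columns have the same norm. Normalizing them gives unit vectors $\mathbf v_i$ with $\sum_jW_{ij}\mathbf v_j=(1-p)\mathbf v_i$ and $\sum_i\mathbf v_i=\mathbf 0$. We use these vectors in Eq. (8), with arbitrary $\eta,\epsilon>0$.

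Let $P_j$ and $U_j$ be as in Lemma 1 with $(\lambda,s)=(p,q)$. By Eq. (2) and the formula for $\mathbf H_j$ in Sec. B,

$$\frac1n\sum_i\langle\mathbf v_i,\mathbf x_i^{(r)}\rangle=-\eta\sum_{t<r}P_{r-1-t}\Big(\zeta+\frac1n\sum_i\langle\mathbf v_i,\nabla_{\mathbf x}f(\mathbf z_i^{(t)})\rangle\Big).$$

Using $|P_j|\le3$, Lemma 1(b), and Eq. (9), we get $\frac1n\sum_i\|\mathbf x_i^{(r)}\|\ge\eta\zeta|U_r|/\sqrt q-3I_r$. Eq. (11) then gives

$$\bar F_r\ge\frac L4\Big(\frac{\eta\zeta|U_r|}{\sqrt q}-4I_r\Big).$$

Let $T=\lceil49/p\rceil\le50/p$. Multiplying by $\eta$, summing over $r=1,\dots,T$, and applying Lemma 1(b), we obtain

$$I_{T+1}\ge\frac{\eta^2L\zeta}{192\,p\sqrt q\,(1+\eta LT)}\gtrsim\frac{\eta\zeta}{\sqrt q}\min\{1,\eta LT\}.$$

We have $R\ge400/q\ge8T$, so Lemma 3 applies with $a=50/\sqrt q$. Its condition $ah\ge T$ holds when $h\ge\sqrt q/p$. Since $R\ge\Gamma$, the worst-case error is $\gtrsim LD^2\Gamma/R$ in both cases. This completes the non-convex case, in which $\Gamma\ge1/p\ge1$.

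In the convex case, we also need the bound $LD^2/R$. If $\eta L\le4$, it follows from Lemma 2. Otherwise, take $f_i(y)=Ly^2/2$ and $y^{(0)}=D$. Then $\bar y^{(r)}=(-b)^rD$ with $b=\eta L-1>3$. The time average has absolute value at least

$$D\,\frac{b^R-1}{(b+1)R}\ge D\,\frac{b-1}{b+1}\ge\frac D2,$$

so the error is at least $LD^2/8$.

### E.2 Upper Bound

If $h\ge\sqrt q/p$, then $\Gamma=\sqrt{h/(p\sqrt q)}\ge1/p$, and Theorem 3 gives the bound in both cases. It remains to prove $\mathrm{Err}\lesssim LD^2(1+h/\sqrt q)/R$ in the convex case.

Translate the problem so that $\mathbf x^\star=\mathbf 0$, and define

$$B_i(\mathbf x)=f_i(\mathbf x)-f_i(\mathbf 0)-\langle\nabla f_i(\mathbf 0),\mathbf x\rangle .$$

These functions are convex, $L$-smooth, and nonnegative, and their average is $f-f^\star$.

For $k\ge2$, let $g^\star$ be the component of $(\nabla f_i(\mathbf 0))_i$ along $\mathbf e_k$. Eq. (6) remains valid if we replace $g_r$ by $g_r-g^\star$ and $u_r$ by $u_r+\eta g^\star/\sqrt{s_k}$, with the corresponding change of $u_0$. The inputs are then the components of the gradients of the $B_i$. For $k=1$, set $s_1=0$ and $u_r=0$, in which case the inequality of Lemma 1(c) is immediate.

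Let $\Phi_r$ be $\frac1n$ times the sum of $E_{3\sqrt{s_k}/2}(x_r,u_r)$ over all $k$ and all coordinates. Assumption 4 at $\mathbf x^\star$ gives $\Phi_0\le D^2+\eta^2\zeta^2/q$.

Let $\eta\le1/(21L)$. We apply Lemma 1(c) together with $\|\nabla B_i(\mathbf x)\|^2\le L\langle\nabla B_i(\mathbf x),\mathbf x\rangle$ and $B_i(\mathbf x)\le\langle\nabla B_i(\mathbf x),\mathbf x\rangle$. This gives

$$\Phi_{r+1}\le\Phi_r-\frac\eta n\sum_iB_i(\mathbf x_i^{(r)}).$$

Hence the local time averages $\hat{\mathbf x}_i=\frac1R\sum_{r<R}\mathbf x_i^{(r)}$ satisfy $\frac1n\sum_iB_i(\hat{\mathbf x}_i)\le\Phi_0/(\eta R)$.

For $k\ge2$, the component of $(\hat{\mathbf x}_i)_i$ along $\mathbf e_k$ is $(u_R-u_0)/(R\sqrt{s_k})$. Since $u^2\le4E_\tau(x,u)$ and $\Phi_R\le\Phi_0$,

$$\frac1n\sum_i\|\hat{\mathbf x}_i-\hat{\mathbf x}\|^2\le\frac{16\Phi_0}{qR^2}.$$

Smoothness and $\|\nabla B_i\|^2\le2LB_i$ imply $B_i(\hat{\mathbf x})\le2B_i(\hat{\mathbf x}_i)+L\|\hat{\mathbf x}_i-\hat{\mathbf x}\|^2$. Using $R\ge1/q$, we conclude that

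$$\mathrm{Err}\le\frac{2\Phi_0}{\eta R}+\frac{16L\Phi_0}{qR^2}\le\frac3{\eta R}\Big(D^2+\frac{\eta^2\zeta^2}q\Big).$$

The choice $\eta=\min\{1/(21L),\,D\sqrt q/\zeta\}$ gives the required bound. ∎
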